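\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.75]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bx}{\bs{x}}
\newcommand{\bU}{\bs{U}}
\newcommand{\bV}{\bs{V}}
\newcommand{\bA}{\bs{A}}
\newcommand{\bD}{\bs{D}}
\newcommand{\bE}{\bs{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\gU}{g_{\mathrm U}}
\newcommand{\gV}{g_{\mathrm V}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eqdef}{\stackrel{\mathsf{def}}{=}}

\begin{document}

\title[A short convergence proof for BCD-SubG]
{A Short Convergence Proof for Block Coordinate Descent in Semi-Nonnegative Independent Component Analysis}
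\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{block coordinate descent, probability simplex, global convergence,
\L{}ojasiewicz inequality, Simpson's rule, independent component analysis}
\subjclass[2020]{90C26, 65K05, 94A12}

\begin{abstract}
We give a short proof of the convergence theorem of Cai, Ding, Li and Huang
for subgradient-based block coordinate descent (BCD-SubG), and of its two
corollaries for semi-nonnegative independent component analysis
(Semi-NNICA). The only nonelementary input is the classical \L{}ojasiewicz
gradient inequality. Convergence follows from one monotone quantity, the
rates from one integral, and the descent estimate for both Semi-NNICA models
from Simpson's rule. The proof needs neither the eventual-interiority
assumption nor the step-length condition on the simplex block. For both
models, stationarity of the limit and the convergence rates therefore hold
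from every initial point.
\end{abstract}

\maketitle

\section{Introduction}

In this paper, we revisit the convergence of the \emph{subgradient-based block
coordinate descent} (BCD-SubG) method of Cai, Ding, Li and Huang~\cite{CDLH}
for the problem
\begin{equation}\label{eq:general}
\min f(\bU,\bV),\qquad (\bU,\bV)\in\cM\eqdef\Delta_n^m\times\Omega .
\end{equation}
Here $m\geq1$, $n\geq2$, and $\Delta_n^m$ consists of the nonnegative
$n\times m$ matrices whose columns sum to one. The set $\Omega$ is a closed
subset of a Euclidean space, and $f$ is real analytic near $\cM$.

The method was designed for \emph{semi-nonnegative independent component
analysis} (Semi-NNICA), where a nonnegative mixing matrix $\bA$ is estimated
from symmetric $n\times n$ matrices $\bs C^{(1)},\dots,\bs C^{(L)}$. The
\emph{direct-fit} and \emph{indirect-fit} models of~\cite{CDLH} minimize
\begin{align}
f_{\mathrm{dir}}(\bA,\bD)
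&=\sum_{\ell=1}^L\bigl\|\bs C^{(\ell)}-\bA\bD^{(\ell)}\bA^\T\bigr\|^2
+\lambda\|\bD\|^2,\label{eq:direct}\\
f_{\mathrm{indir}}(\bA)
&=\sum_{\ell=1}^L\bigl\|\operatorname{offdiag}
\bigl(\bA^\T(\bs C^{(\ell)})^{-1}\bA\bigr)\bigr\|^2\label{eq:indirect}
\end{align}
with $\bA\in\Delta_n^m$. In \eqref{eq:direct}, $\lambda>0$ is fixed and
$\bD=(\bD^{(\ell)})_\ell$ ranges over the space $\Omega$ of $L$-tuples of
diagonal $m\times m$ matrices. In \eqref{eq:indirect}, $n=m$, the
$\bs C^{(\ell)}$ are invertible, and $\Omega$ is a single point.

The main theorem of~\cite[Thm.~3.3]{CDLH} says that, under blockwise descent
conditions, the iterates converge as soon as they have an accumulation point.
It also gives stationarity and rates under further hypotheses. One of these
is \emph{eventual interiority}: the entries of $\bU_k$ are eventually bounded
away from zero. This excludes every limit with a zero entry.

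The proof in~\cite{CDLH}, the only one we know, reduces the theorem to an
abstract result of Schneider and Uschmajew~\cite[Thm.~2.3]{SU}. That result
is proved by one induction that traps the iterates in a ball and another that
solves a recursion for the tails of the path length. Interiority enters when
the step parameter is converted into the Euclidean step length required
by~\cite{SU}. The application to \eqref{eq:direct} then requires the
coefficients of a quartic and a case analysis of the roots of its derivative.

We borrow from three lines of earlier work. First, the concavity estimate
behind the convergence of descent sequences is that of Absil, Mahony and
Andrews~\cite{AMA}. We transfer the \L{}ojasiewicz inequality to $\cM$ as
in~\cite[Prop.~2.2]{SU} and~\cite[Lem.~A.4]{CDLH}; this step is not new, and
we include its proof for completeness. Second, the derivation of rates from
function values by an integral follows Frankel, Garrigos and
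Peypouquet~\cite[Thm.~5]{FGP}. Third, two devices come from optimization over
polytopes. Pairing all coordinates with one that is far from its bound is
familiar from reduced-gradient and two-coordinate methods~\cite{Cristofari}.
Counting \emph{drop steps}, which shrink the support, is standard for
Frank--Wolfe variants~\cite{GM,LJ}, and Rinaldi and
Zeffiro~\cite[Sec.~3.2]{RZ} combine it with a \L{}ojasiewicz inequality of
exponent $1/2$.

Our contributions are the following.
\begin{itemize}
\item We prove the main theorem directly, treating both blocks at once. The
trapping induction is replaced by the monotonicity of
\[
\min\{\|\bx_k-\bx^*\|,\rho\}+C\bigl(f(\bx_k)-f(\bx^*)\bigr)^\theta,
\qquad \bx_k=(\bU_k,\bV_k).
\]
We never bound a Euclidean step length from below, so both the recursion for
path lengths and the interiority assumption disappear.
\item We obtain the descent estimate for both models from Simpson's rule. This
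gives the constant $1/6$ of~\cite[Lem.~4.2]{CDLH} without computing any
coefficient or root.
\item We show that the algorithm is well defined by one application of the
Cauchy--Schwarz inequality. The constant is that of~\cite[Prop.~3.2]{CDLH},
and no minimum-norm subgradients or multipliers are needed.
\item One short count of drop steps replaces the model-specific step-length
estimates and removes the corresponding hypothesis from the theorem. The
conclusions for \eqref{eq:direct} and \eqref{eq:indirect} become
unconditional.
\end{itemize}

Section~\ref{sec:prelim} fixes the stationarity measure and recalls the
\L{}ojasiewicz inequality. Section~\ref{sec:framework} states the algorithm
and the convergence results, Section~\ref{sec:models} treats the two models,
and Section~\ref{sec:conclusions} concludes. The proof of the main theorem is
in Appendix~\ref{app:general}, and the proofs for the models are in
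Appendix~\ref{app:models}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
All norms and inner products are Euclidean, with matrices and tuples viewed
as vectors. The standard basis vectors are $\bs e_i$, and
$\operatorname{offdiag}$ sets the diagonal of a matrix to zero. Points of
$\cM$ are written $\bx=(\bU,\bV)$.

\subsection{Tangent cones and stationarity}
The tangent cone $\mathcal T_{\bs y}\mathcal S$ of a closed set $\mathcal S$
at $\bs y\in\mathcal S$ consists of the limits of
$(\bs y_\nu-\bs y)/s_\nu$ with $\bs y_\nu\in\mathcal S$ and
$s_\nu\downarrow0$. The \emph{slope} of a smooth function $F$ on $\mathcal S$
at $\bs y$ is
\[
\max\bigl\{-\langle\nabla F(\bs y),\bs v\rangle:\
\bs v\in\mathcal T_{\bs y}\mathcal S,\ \|\bs v\|\leq1\bigr\},
\]
and $\bs y$ is \emph{stationary} if the slope is zero. This is the quantity
$g_F^-(\bs y)$ of~\cite{CDLH}; see~\cite[Eq.~(2.4)]{SU}. For convex
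$\mathcal S$ it is written there as
$\operatorname{dist}(\bs 0,\partial_{\mathcal S}F(\bs y))$.

Let $g(\bx)$, $\gU(\bx)$ and $\gV(\bx)$ be the slopes of $f$ on $\cM$ at
$\bx$, of $f(\cdot,\bV)$ on $\Delta_n^m$ at $\bU$, and of $f(\bU,\cdot)$ on
$\Omega$ at $\bV$. The components of a tangent vector to $\cM$ are tangent to
the two factors, so
\begin{equation}\label{eq:blocks}
g\leq\gU+\gV .
\end{equation}

\subsection{\L{}ojasiewicz inequality}
We use one result without proof.

\begin{theorem}[{\L{}ojasiewicz \cite[p.~92]{Loj}}]\label{thm:loj}
If $F$ is real analytic near $\bs y^*\in\mathbb R^N$, then there are
$\theta\in(0,1/2]$ and $C>0$ such that
$|F(\bs y)-F(\bs y^*)|^{1-\theta}\leq C\|\nabla F(\bs y)\|$ for all $\bs y$
near $\bs y^*$.
\end{theorem}

We call $\Omega$ \emph{analytically parametrized at} $\bV^*$ if there are a
real-analytic map $\tau$ from an open subset of some $\mathbb R^q$ into
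$\Omega$ and a point $\bs z^*$ with $\tau(\bs z^*)=\bV^*$, such that $\tau$
maps neighborhoods of $\bs z^*$ onto neighborhoods of $\bV^*$ in $\Omega$.
In~\cite{CDLH} this is assumed at every point of $\Omega$.

\begin{lemma}[Constrained \L{}ojasiewicz inequality]\label{lem:loj}
Let $\bx^*=(\bU^*,\bV^*)\in\cM$, with $\Omega$ analytically parametrized at
$\bV^*$. Then there are $\theta\in(0,1/2]$ and $C_{\mathrm L},\rho>0$ such that
\begin{equation}\label{eq:L}
|f(\bx)-f(\bx^*)|^{1-\theta}\leq C_{\mathrm L}\,g(\bx)
\qquad\text{for }\bx\in\cM,\ \|\bx-\bx^*\|<\rho .\tag{\textbf{\L}}
\end{equation}
\end{lemma}

See Appendix~\ref{app:general} for the proof.

\section{General BCD-SubG framework}\label{sec:framework}

\subsection{Elementary column transformations}
Let $(\bU,\bV)\in\cM$. Take a column $p$ and rows $i\neq j$ with
$b\eqdef U_{j,p}>0$, and put $a\eqdef U_{i,p}$ and
$\bE_{p,i,j}\eqdef(\bs e_i-\bs e_j)\bs e_p^\T$. An \emph{elementary column
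transformation} replaces the entries $(a,b)$ by $(a+\alpha b,b-\alpha b)$. Its
\emph{elementary function} is
\[
h(\alpha)\eqdef f(\bU+\alpha b\,\bE_{p,i,j},\bV),\qquad \alpha\in[-a/b,1].
\]
Let $\sigma(h)$ be the slope of $h$ on this interval at $0$. It equals
$|h'(0)|$ if $a>0$, and $\max\{-h'(0),0\}$ if $a=0$. When $\sigma(h)>0$, the
step is chosen on $[-a/b,1]$ by one of two rules:
\begin{itemize}
\item[(R1)] take a global minimizer of $h$;
\item[(R2)] move from $0$ in the descent direction and stop at the first local
minimizer of $h$.
\end{itemize}

\subsection{BCD-SubG algorithm}

\begin{algorithm}[BCD-SubG \cite{CDLH}]\label{alg}
Fix $\bx_0\in\cM$ and $0<\delta\leq1/(n\sqrt{m(n-1)})$. For $k=1,2,\dots$,
obtain $\bx_k$ from $\bx_{k-1}$ as follows.
\begin{itemize}
\item \emph{$\bV$-step.} If $\gV(\bx_{k-1})\geq\gU(\bx_{k-1})$, keep
$\bU_k=\bU_{k-1}$ and choose a new $\bV_k\in\Omega$.
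\item \emph{$\bU$-step.} Otherwise, keep $\bV_k=\bV_{k-1}$ and choose an
elementary function $h_k$ at $\bx_{k-1}$ with
$\sigma(h_k)\geq\delta\,\gU(\bx_{k-1})>0$. Find $\alpha_k$ by (R1) or (R2),
and apply the corresponding transformation to get $\bU_k$.
\end{itemize}
\end{algorithm}

\begin{proposition}[Existence of an admissible pair]\label{prop:pair}
At each $\bx\in\cM$, some elementary function $h$ satisfies
$\gU(\bx)\leq n\sqrt{m(n-1)}\,\sigma(h)$.
\end{proposition}

Thus a $\bU$-step can always be carried out. The proof, in
Appendix~\ref{app:general}, takes $j$ to be the position of a largest entry
of the column.

\subsection{Convergence analysis}
We attach to step $k$ a slope $\sigma_k$ and a size $t_k$:
\[
(\sigma_k,t_k)\eqdef
\begin{cases}
\bigl(\gV(\bx_{k-1}),\ \|\bV_k-\bV_{k-1}\|\bigr)&\text{for a $\bV$-step},\\
\bigl(\sigma(h_k),\ |\alpha_k|\bigr)&\text{for a $\bU$-step}.
\end{cases}
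\]
Since $\delta\leq1$ and $\|b\,\bE_{p,i,j}\|\leq2$, both kinds of step satisfy
\begin{equation}\label{eq:step}
\sigma_k\geq\delta\max\{\gU(\bx_{k-1}),\gV(\bx_{k-1})\},
\qquad \|\bx_k-\bx_{k-1}\|\leq2t_k .
\end{equation}

\begin{theorem}[Convergence of BCD-SubG]\label{thm:main}
Let $\{\bx_k\}$ be generated by Algorithm~\ref{alg} and have an accumulation
point $\bx^*=(\bU^*,\bV^*)$, with $\Omega$ analytically parametrized at
$\bV^*$. Suppose that, for some $\eta>0$ and all large $k$,
\begin{gather}
f(\bx_{k-1})-f(\bx_k)\geq\eta\,\sigma_kt_k,\tag{\textbf{C1}}\label{C1}\\
\sigma_k=0\ \Longrightarrow\ t_k=0.\tag{\textbf{C2}}\label{C2}
\end{gather}
Then $\bx_k\to\bx^*$. Suppose further that, for some $\kappa>0$, all
$\bV$-steps with large $k$ satisfy
\begin{equation}
t_k\geq\kappa\,\sigma_k.\tag{\textbf{C3}}\label{C3}
\end{equation}
Then, for every $\theta\in(0,1/2]$ for which \eqref{eq:L} holds at $\bx^*$,
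\begin{equation}\label{eq:rate}
\|\bx_k-\bx^*\|=
\begin{cases}
O(e^{-\gamma k})\ \text{for some }\gamma>0,&\theta=1/2,\\
O\bigl(k^{-\theta/(1-2\theta)}\bigr),&\theta<1/2 .
\end{cases}
\end{equation}
If moreover $\gV$ is lower semicontinuous, then $\bx^*$ is stationary.
\end{theorem}

We prove this in Appendix~\ref{app:general}.

\begin{remark}
Theorem~\ref{thm:main} contains~\cite[Thm.~3.3]{CDLH}. With
$\eta=\min\{\eta_{\mathrm U},\eta_{\mathrm V}\}$, conditions (A1-U) and (A1-V)
there give \eqref{C1}. Conditions (A2-U) and (A2-V) are \eqref{C2}, and
(A3-V) is \eqref{C3} for $\bV$-steps. The second half of that theorem also
assumes eventual interiority and (A3-U), which is \eqref{C3} for $\bU$-steps.
We assume neither.
\end{remark}

\subsection{Convergence analysis for Semi-NNICA}
The next two statements are~\cite[Cors.~3.4 and~3.5]{CDLH} with the
interiority assumption removed. Their proofs are in Appendix~\ref{app:models}.

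\begin{corollary}[Direct-fit model]\label{cor:direct}
Apply Algorithm~\ref{alg} to \eqref{eq:direct}, using \textup{(R2)} in the
$\bU$-steps and exact minimization over $\bD$ in the $\bV$-steps. From any
initial point, the iterates converge to a stationary point at the
rate~\eqref{eq:rate}.
\end{corollary}

\begin{corollary}[Indirect-fit model]\label{cor:indirect}
Apply Algorithm~\ref{alg} to \eqref{eq:indirect}, using \textup{(R1)}. From
any initial point, the iterates converge to a stationary point at the
rate~\eqref{eq:rate}.
\end{corollary}

These methods are Subalgorithms~2 and~3 of~\cite{CDLH}. At a stationary
point, the latter takes $\alpha_k=0$ in place of our trivial $\bV$-step, which
gives the same iterates.

\section{Solving the direct-fit and indirect-fit models}\label{sec:models}

Two estimates verify the hypotheses of Theorem~\ref{thm:main} for the models.
The first serves for both, since it uses only the degree of the elementary
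function. They are proved in Appendix~\ref{app:models}.

\begin{lemma}[The $\bA$-update]\label{lem:A}
If $h_k$ is a polynomial of degree at most four and $\alpha_k$ is given by
\textup{(R2)}, then $h_k(0)-h_k(\alpha_k)\geq\sigma_kt_k/6$.
\end{lemma}

\begin{lemma}[The $\bD$-update]\label{lem:D}
If step $k$ minimizes $f_{\mathrm{dir}}$ exactly over $\bD$, then
\[
f_{\mathrm{dir}}(\bx_{k-1})-f_{\mathrm{dir}}(\bx_k)\geq\lambda t_k^2,
\qquad 2\lambda t_k\leq\sigma_k\leq2(m+\lambda)t_k .
\]
\end{lemma}

\section{Conclusions}\label{sec:conclusions}

The convergence theory of BCD-SubG follows by short arguments from the
classical \L{}ojasiewicz inequality, once each step is measured in its own
parameter and the rates are read from the function values. Limits on the
boundary of the simplex are covered by the same argument, so the guarantees
extend to mixing matrices with zero entries. As in~\cite{CDLH}, the exponent
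$\theta$ is not determined, and the results concern the adaptive block rule
of Algorithm~\ref{alg}.

\appendix

\section{Auxiliary results and proof of the convergence theorem}
\label{app:general}

\begin{proof}[Proof of Lemma~\ref{lem:loj}]
For an $n\times m$ matrix $\bs W$ with no zero column, let
$\pi(\bs W)_{i,p}=W_{i,p}^2/\sum_lW_{l,p}^2$. The entrywise square root is a
continuous right inverse of $\pi$ on $\Delta_n^m$. Hence the analytic map
$\psi(\bs W,\bs z)=(\pi(\bs W),\tau(\bs z))$ sends neighborhoods of
$\bs y^*=(\sqrt{\bU^*},\bs z^*)$ onto neighborhoods of $\bx^*$ in $\cM$.
Every vector $\psi'(\bs y)\bs v$ is the velocity of a curve in $\cM$, so it is
tangent to $\cM$. The chain rule therefore gives
\[
\|\nabla(f\circ\psi)(\bs y)\|\leq\|\psi'(\bs y)\|\,g(\psi(\bs y)).
\]
As $\psi'$ is bounded near $\bs y^*$, Theorem~\ref{thm:loj} for $f\circ\psi$
yields \eqref{eq:L}.
\end{proof}

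\begin{proof}[Proof of Proposition~\ref{prop:pair}]
In each column $p$, choose $j(p)$ with $b_p\eqdef U_{j(p),p}\geq1/n$. Let
$h_{i,p}$ be the elementary function of $(p,i,j(p))$, and let $\bar\sigma$ be
the largest of the $m(n-1)$ slopes $\sigma(h_{i,p})$. A tangent vector
$\bs Z$ to $\Delta_n^m$ at $\bU$ has zero column sums, so
$\bs Z=\sum_p\sum_{i\neq j(p)}Z_{i,p}\bE_{p,i,j(p)}$. Also $Z_{i,p}\geq0$
wherever $U_{i,p}=0$. Hence
\[
-\langle\nabla_{\bU}f(\bx),\bs Z\rangle
=\sum_p\sum_{i\neq j(p)}\frac{-h_{i,p}'(0)Z_{i,p}}{b_p}
\leq n\bar\sigma\sum_p\sum_{i\neq j(p)}|Z_{i,p}|
\leq n\sqrt{m(n-1)}\,\bar\sigma\|\bs Z\|.\qedhere
\]
\end{proof}

The next lemma serves only to dispense with hypothesis (A3-U). It is not
needed for the theorem as stated in~\cite{CDLH}.

\begin{lemma}[Drop steps]\label{lem:drop}
If $\{\bx_k\}$ is bounded, there is $K>0$ such that each $\bU$-step either
satisfies $\sigma_k\leq Kt_k$ or lowers the number of positive entries of $\bU$.
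\end{lemma}

\begin{proof}
By compactness, one constant $K$ bounds all $|h_k'|$ and $|h_k''|$ on their
intervals $[-a/b,1]$. Under either rule, $\alpha_k$ is a local minimizer on
this interval, and $\alpha_k\neq0$ because $\sigma_k>0$. If
$h_k'(\alpha_k)=0$ or $\alpha_k=1$, then
$\sigma_k\leq|h_k'(0)|\leq K|\alpha_k|$. Otherwise $\alpha_k=-a/b<0$, and the
two positive entries $(a,b)$ become $(0,a+b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may discard finitely many iterates, so we assume that the hypotheses hold
for all $k\geq1$. Put $r_k=f(\bx_k)-f(\bx^*)$ and $d_k=\|\bx_k-\bx^*\|$. By
\eqref{C1}, and since $\bx^*$ is an accumulation point, $r_k\downarrow0$.
Take any constants for which \eqref{eq:L} holds; they exist by
Lemma~\ref{lem:loj}. With $c=\delta/(2C_{\mathrm L})$, inequalities
\eqref{eq:blocks}, \eqref{eq:step} and \eqref{eq:L} give
\begin{equation}\label{eq:slope}
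\sigma_k\geq c\,r_{k-1}^{1-\theta}\qquad\text{whenever }d_{k-1}<\rho .
\end{equation}

\smallskip\noindent\emph{Convergence.}
Let $\varphi_k=2r_k^\theta/(\theta\eta c)$. Then
\begin{equation}\label{eq:length}
\|\bx_k-\bx_{k-1}\|\leq2t_k\leq\varphi_{k-1}-\varphi_k
\qquad\text{whenever }d_{k-1}<\rho .
\end{equation}
Indeed, if $r_{k-1}=0$, then $t_k=0$ by \eqref{C1} and \eqref{C2}. Otherwise
concavity, \eqref{C1} and \eqref{eq:slope} give
$r_{k-1}^\theta-r_k^\theta\geq\theta r_{k-1}^{\theta-1}(r_{k-1}-r_k)
\geq\theta\eta c\,t_k$.

Now the sequence $\min\{d_k,\rho\}+\varphi_k$ is nonincreasing. If
$d_{k-1}<\rho$, this follows from \eqref{eq:length}; if $d_{k-1}\geq\rho$,
neither term can increase. The sequence tends to zero along a subsequence,
hence it tends to zero, and $\bx_k\to\bx^*$.

\smallskip\noindent\emph{Rates.}
Discarding more iterates, assume $d_k<\rho$ for all $k$. Summing
\eqref{eq:length} gives $d_k\leq\varphi_k$, so it suffices to bound $r_k$.
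Call step $k$ \emph{long} if $t_k\geq\kappa\sigma_k$. Under the hypotheses
of~\cite{CDLH}, all steps are long for a suitable $\kappa$. Under ours,
decrease $\kappa$ so that $\kappa\leq1/K$. By Lemma~\ref{lem:drop}, a step
that is not long lowers the number of positive entries of $\bU$, so any $mn$
consecutive steps include a long one.

At a long step, \eqref{C1} and \eqref{eq:slope} give
\begin{equation}\label{eq:long}
r_{k-1}-r_k\geq\eta\kappa\,\sigma_k^2\geq\eta\kappa c^2\,r_{k-1}^{2-2\theta}.
\end{equation}
Thus, for each $k$, either $r_k=0$ or
\[
\int_{r_k}^{r_0}s^{2\theta-2}\,ds
\ \geq\ \sum_{l=1}^k r_{l-1}^{2\theta-2}(r_{l-1}-r_l)
\ \geq\ \eta\kappa c^2\Bigl\lfloor\frac{k}{mn}\Bigr\rfloor .
\]
The integral equals $\log(r_0/r_k)$ if $\theta=1/2$, and is at most
$r_k^{2\theta-1}/(1-2\theta)$ if $\theta<1/2$. So $r_k$ decays exponentially
in the first case and is $O(k^{-1/(1-2\theta)})$ in the second. Since
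$d_k\leq\varphi_k=O(r_k^\theta)$, we obtain \eqref{eq:rate}.

\smallskip\noindent\emph{Stationarity.}
Let $k\to\infty$ through the long steps. Then $\sigma_k\to0$ by
\eqref{eq:long}, so $\gU(\bx_{k-1})$ and $\gV(\bx_{k-1})$ tend to zero by
\eqref{eq:step}. Lower semicontinuity gives $\gV(\bx^*)=0$. For any
$\bs Y\in\Delta_n^m$, the vector $\bs Y-\bU_{k-1}$ is tangent to the convex
set $\Delta_n^m$ at $\bU_{k-1}$, so
\[
-\langle\nabla_{\bU}f(\bx_{k-1}),\bs Y-\bU_{k-1}\rangle
\leq\gU(\bx_{k-1})\|\bs Y-\bU_{k-1}\|\to0 .
\]
Hence $\langle\nabla_{\bU}f(\bx^*),\bs Y-\bU^*\rangle\geq0$ for all such
$\bs Y$, that is, $\gU(\bx^*)=0$. By \eqref{eq:blocks}, $g(\bx^*)=0$.
\end{proof}

\section{Proofs of the update lemmas and the Semi-NNICA corollaries}
\label{app:models}

\begin{proof}[Proof of Lemma~\ref{lem:A}]
The function $s\mapsto h_k(s\alpha_k)$ has negative derivative at $0$ and no
local minimizer in $(0,1)$, so it is nonincreasing on $[0,1]$. Thus
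$P(s)=-\alpha_kh_k'(s\alpha_k)$ is nonnegative there, and
$P(0)=\sigma_kt_k$. Since $P$ has degree at most three, Simpson's rule is
exact:
\[
h_k(0)-h_k(\alpha_k)=\int_0^1P(s)\,ds
=\frac{P(0)+4P(1/2)+P(1)}{6}\geq\frac{\sigma_kt_k}{6}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:D}]
The columns of $\bA\in\Delta_n^m$ have norm at most one, so
$\|\bA\bD^{(\ell)}\bA^\T\|\leq\sum_p|D^{(\ell)}_{p,p}|
\leq\sqrt m\,\|\bD^{(\ell)}\|$. Hence the Hessian $\bs H$ of the quadratic
function $f_{\mathrm{dir}}(\bA_{k-1},\cdot)$ on $\Omega$ has its eigenvalues
in $[2\lambda,2(m+\lambda)]$. Put $\bs Z=\bD_{k-1}-\bD_k$, so that
$t_k=\|\bs Z\|$. As $\bD_k$ is the minimizer, the decrease equals
$\frac12\langle\bs Z,\bs H\bs Z\rangle$ and $\sigma_k=\|\bs H\bs Z\|$. Both
claims follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:direct}]
The objective has degree at most four in $\bA$. So the $\bU$-steps satisfy
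\eqref{C1} by Lemma~\ref{lem:A}, and they satisfy \eqref{C2} because
$\sigma_k>0$. By Lemma~\ref{lem:D}, the $\bV$-steps satisfy
\eqref{C1}--\eqref{C3} with $\kappa=1/(2m+2\lambda)$ and
$\eta=\lambda\kappa$. In particular
$\lambda\|\bD_k\|^2\leq f_{\mathrm{dir}}(\bx_k)\leq f_{\mathrm{dir}}(\bx_0)$,
so the iterates are bounded and have an accumulation point. The linear space
$\Omega$ is parametrized by its coordinates, and
$\gV=\|\nabla_{\bD}f_{\mathrm{dir}}\|$ is continuous. Theorem~\ref{thm:main}
applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:indirect}]
Each off-diagonal entry of $\bA^\T(\bs C^{(\ell)})^{-1}\bA$ is affine in any
one column of $\bA$. In a $\bU$-step, $h_k$ is therefore a nonconstant convex
quadratic. It has only one local minimizer on its interval, so (R1) agrees
with (R2), and Lemma~\ref{lem:A} gives \eqref{C1}. Again \eqref{C2} holds
because $\sigma_k>0$. The single point $\Omega$ is parametrized by a constant
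map, $\gV\equiv0$, and every $\bV$-step has $\sigma_k=t_k=0$. Since $\cM$ is
compact, Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
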